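# Discovering Dynamics with Kolmogorov–Arnold Networks: Exact Error Order and a Sharp Stability Threshold for Linear Multistep Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field can be learned from a sampled trajectory by minimizing the residual of a linear multistep method (LMM) over two-layer B-spline Kolmogorov–Arnold networks (KANs). The existing error estimate is at best of first order in the spline grid size, and its stability constant is controlled only under a root condition. For an LMM of order $p$ satisfying that condition, step size $h$, and networks of degree $k$, grid size $G$ and width $N$, we prove the bound $O(h^p+(NG^2)^{-\rho})$. The exponent $\rho\ge k^2+1$ is determined by the trajectory, and a matching lower bound holds on nondegenerate analytic trajectories. For analytic trajectories we then remove the root condition. If $NG^2h$ is small, exponentially unstable schemes without unimodular roots attain the same order outside a terminal time interval of length $O(1/G)$. Unimodular roots cost at most a factor independent of $h$. The threshold is sharp: if $NG^2h$ is large, then for a simple affine system every global minimizer diverges exponentially.

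## 1. Introduction

Differential equations describe the evolution of many physical and biological systems, but their right-hand sides are often harder to obtain than measurements of their states. The discovery of dynamics asks for the vector field $\boldsymbol f$ in $\dot{\boldsymbol x}=\boldsymbol f(\boldsymbol x)$, given samples of a solution. Symbolic regression [11] and sparse regression [1] look for a short formula. Multistep neural networks [10] instead insert a network into a linear multistep method (LMM) and minimize the residual.

Keller and Du [5] showed that the stability of this inverse problem is governed by the second characteristic polynomial $\sigma$ of the LMM. Du, Gu, Yang and Zhou [3] bounded the grid error of a global minimizer by
$$
C\kappa_2(\boldsymbol A_h)\,(h^p+e_{\mathcal{NN}}). \tag{1.1}
$$
Here $e_{\mathcal{NN}}$ is the approximation error of the networks, and the condition number $\kappa_2(\boldsymbol A_h)$ stays bounded if all roots of $\sigma$ lie in the open unit disc. Zhu, Wu and Tang [15] avoid this root condition by assuming or penalizing bounds on high derivatives of the learned field, with data on a full-dimensional region. Liu and Gu [6] obtain interior estimates when $\sigma$ has no unimodular root, in terms of the endpoint errors and the regularity of the learned field. Whether the network itself can stabilize the problem is asked in [3, 4, 5].

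Kolmogorov–Arnold networks (KANs) were introduced in [7], with the rate $G^{-(k+1)}$ for targets that have a smooth KAN representation. Bounds for Sobolev classes on full-dimensional domains appear in [9, 13]. Hu, Tian and Guo [4] combined two-layer B-spline KANs with LMMs. Their main theorem is (1.1) with
$$
e_{\mathcal{NN}}=CN(L_Gd+1)\,\omega_f\Big(\min\Big\{\tfrac1{\sqrt{2k-2}},\sqrt{\tfrac k{12}}\,\tfrac1G\Big\}\Big),
$$
where $L_G$ is a Lipschitz constant of the approximant and $\omega_f$ is a modulus of continuity. For fixed $k$ and nonconstant $f$, this is at best of order $N/G$.

This paper keeps the networks, loss function and error seminorm of [4] and improves that theorem in three ways.

1. **Exact order.** For smooth $\boldsymbol f$, the network term becomes $(NG^2)^{-\rho}$ with $\rho\ge k^2+1$, and no KAN representation of $f$ is assumed (Theorem 4.1). A matching lower bound holds in the nondegenerate case (Corollary 4.1). For cubic splines the term is at most $N^{-10}G^{-20}$, and on suitable planar trajectories it is of exact order $N^{-46}G^{-92}$.
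2. **No root condition.** For analytic trajectories and $NG^2h\le c$, we obtain estimates without $\kappa_2(\boldsymbol A_h)$ (Theorem 4.2). They require no penalty and no bound on the weights, derivatives or endpoint errors of the learned network.
3. **A sharp threshold.** For every zero-stable scheme with a root of $\sigma$ outside the unit disc, these estimates fail once $NG^2h\ge C$ (Theorem 4.3). At fixed width, this happens with only $O(h^{-1/2})$ parameters, far fewer than the number of samples.

We assume that the width exceeds a constant and grows at most polynomially in $G$. This includes grid refinement at fixed width. Like (1.1), the results concern exact data and minimizers with unrestricted coefficients. They do not analyze a training algorithm, and the constants may be large.

Several tools are borrowed. Finite differences of an activation are a classical way to produce polynomials [8]. Sawtooth inner functions and the counting of pieces are familiar from ReLU networks [14], and [12] counts regions of piecewise linear KANs. Our comparison field is a truncation of the inverse modified equation of [15]. The splitting into forward and backward modes is standard and is used for discovery in [6].

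Section 2 proves upper and lower approximation bounds along a trajectory. Section 3 recalls LMMs and the discovery system. Section 4 contains the convergence analysis, and Section 5 gives examples.

## 2. B-Spline KANs Approximation

### 2.1. B-spline KANs framework

Fix $k\ge1$ and $R>0$. Divide $[-R,R]$ into $G$ equal intervals and extend the grid by $k$ knots on each side. Let $\mathcal S$ be the span of the resulting B-splines $B_0,\dots,B_{G+k-1}$ of degree $k$. On $[-R,R]$ it consists of all $C^{k-1}$ piecewise polynomials of degree at most $k$ on this grid.

An *additive spline* is a function $\sum_{i=1}^d s_i(x_i)$ on $[-R,R]^d$ with $s_i\in\mathcal S$. Following [4], set
$$
\mathcal{NN}(k,G,N)=\Big\{\sum_{j=1}^N\phi_j\circ\psi_j:\ \phi_j\in\mathcal S,\ \psi_j\text{ an additive spline}\Big\},\qquad K:=NG^2 .
$$
All networks constructed below satisfy $|\psi_j|\le R$, so they never evaluate a spline outside its grid.

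Throughout, $\boldsymbol x:[0,T]\to(-R,R)^d$ is a nonconstant solution of $\dot{\boldsymbol x}=\boldsymbol f(\boldsymbol x)$. Its image is $\Delta$, and $\boldsymbol f$ is $C^\infty$ on a compact neighborhood $\Delta'$ of $\Delta$. In particular, $\dot{\boldsymbol x}$ never vanishes. We use the following notation.

- $f$ is one component of $\boldsymbol f$, and $x(t)$ is the corresponding component of $\boldsymbol x(t)$.
- $h=T/N_1$, $t_n=nh$ and $\boldsymbol x_n=\boldsymbol x(t_n)$. The shift on sequences is $(Ew)_n=w_{n+1}$.
- $\|\cdot\|_I$ is the supremum norm on an interval $I$.
- Positive constants $c,C$ may depend on the system, its trajectory, $k$, $R$, the LMM and the exponent $A$ below. They never depend on $h$, $G$, $N$ or the network.

**Definition 2.1 (Contact order).** Let $V$ be the span of the products $x_{i_1}^{a_1}\cdots x_{i_k}^{a_k}$ with $0\le a_j\le k$, where indices may repeat. Put $V_\Delta=\{v\circ\boldsymbol x:v\in V\}$ and $\bar\rho=\dim V_\Delta$. The *contact order* $\rho$ is the largest integer such that
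$$
V_\Delta\to\mathbb R^\rho,\qquad w\mapsto\big(w(t),w'(t),\dots,w^{(\rho-1)}(t)\big)
$$
is onto for every $t\in[0,T]$. The trajectory is *nondegenerate* if $\rho=\bar\rho$.

We always have
$$
k^2+1\le\rho\le\bar\rho\le\dim V=\sum_{j\ge0}\binom dj\binom kj k^j. \tag{2.1}
$$
For the first inequality, choose $i$ with $\dot x_i(t)\neq0$ and use $(x_i-x_i(t))^a$ for $0\le a\le k^2$. The last expression counts the monomials $\boldsymbol x^{\boldsymbol\gamma}$ with $\sum_i\lceil\gamma_i/k\rceil\le k$.

Nondegeneracy means that the Wronskian of a basis of $V_\Delta$ has no zero. It always holds when $d=1$. For an analytic trajectory, it holds on every closed time interval that avoids a certain finite set.

### 2.2. Upper bound on the approximation error

The first lemma multiplies a step function by an element of $V$. The second lets one outer spline be reused on many intervals.

**Lemma 2.1.** Let $G\ge8$, $m\in\mathbb N^+$ and $\chi:\mathbb Z\to\mathbb R$. Let $\psi,\omega_1,\dots,\omega_k$ be additive splines with $|\psi|\le mG/4$. For every finite $X\subset[-R,R]^d$, some $u\in\mathcal{NN}(k,G,2^km)$ satisfies
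$$
u=\chi(\lfloor\psi\rfloor)\,\omega_1\cdots\omega_k\quad\text{on }X .
$$

*Proof.* On $I=[-mG/4-1,mG/4+1]$, write $\chi(\lfloor y\rfloor)=\sum_{j=0}^{m-1}\chi_j(y)$, where the step function $\chi_j$ jumps only at points of $j+m\mathbb Z$. Let $\phi_j$ be a $k$-fold primitive of $\chi_j$. It is a spline of degree $k$ with knot spacing $m$, and $I$ is covered by at most $G/2+4\le G$ of its knot intervals. Thus $\phi_j$ belongs to $\mathcal S$ after an affine change of variable, which the inner layer can absorb. For small $\epsilon>0$,
$$
u=\epsilon^{-2k}\sum_{j=0}^{m-1}\ \sum_{Y\subset\{1,\dots,k\}}(-1)^{k-|Y|}\,\phi_j\Big(\psi+\epsilon+\epsilon^2\sum_{i\in Y}\omega_i\Big)
$$
is therefore a network of width $2^km$.

If $\epsilon$ is small enough, then at each point of $X$ all arguments lie in $(\lfloor\psi\rfloor,\lfloor\psi\rfloor+1)$. There $\phi_j$ is a polynomial with constant $k$-th derivative $\chi_j$. Its mixed $k$-th difference is exactly $\epsilon^{2k}\chi_j\omega_1\cdots\omega_k$. Summing over $j$ gives the claim. ∎

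Let $\mathcal QF=\sum_jF(\xi_j)B_j$ be Schoenberg's operator, where $\xi_j$ is the midpoint of the support of $B_j$. On $[-R,R]$ the B-splines form a nonnegative partition of unity, and $\mathcal Q$ reproduces affine functions [2]. Hence, for $\ell\ge2R(k+1)/G$, the value $\mathcal QF(y)$ is a convex combination of values of $F$ on $[y-\ell,y+\ell]$. It equals $F(y)$ if $F$ is affine there.

**Lemma 2.2.** Let $\ell\ge2R(k+1)/G$, let $\Lambda\subset\mathbb Z$ be a residue class modulo $14$, and let $(w_i)_{i\in\Lambda}$ be real numbers. There are $\psi,\omega\in\mathcal S$ such that, on $[-R,R]$:

1. $|\psi|\le7$, and $\psi(y)=y/\ell-i$ if $i\in\Lambda$ and $|y/\ell-i|\le5$;
2. $|\omega|\le\sup_i|w_i|$, and $\omega(y)=w_i$ if $i\in\Lambda$ and $|y/\ell-i|\le3$;
3. $\omega(y)=0$ unless $|y/\ell-i|\le5$ for some $i\in\Lambda$ with $w_i\ne0$.

*Proof.* Apply $\mathcal Q$ to $\sum_{i\in\Lambda}(y/\ell-i)\mathbf 1_{[-7,7)}(y/\ell-i)$ and to $\sum_{i\in\Lambda}w_i\mathbf 1_{[-4,4]}(y/\ell-i)$. ∎

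**Theorem 2.1 (Upper bound along a trajectory).** For every integer $A\ge1$ there are $N_0,G_0,S,C$ with the following property. Suppose that
$$
G\ge G_0,\qquad N_0\le N\le G^A. \tag{2.2}
$$
Then for every $g\in C^\infty(\Delta')$ and every finite $X\subset\Delta$, some $u\in\mathcal{NN}(k,G,N)$ satisfies
$$
\max_X|u-g|\le C\|g\|_{C^S(\Delta')}\,K^{-\rho}.
$$

*Proof.* Put $s=(A+2)\rho$ and $S=s+\rho$, so that $G^{-s}\le K^{-\rho}$. Normalize $\|g\|_{C^S}=1$. With $N_0$ to be fixed at the end, set
$$
m=\lfloor N/N_0\rfloor,\quad \ell=\frac{2R(k+1)}G,\quad L=\Big\lfloor\frac{mG}{40d}\Big\rfloor,\quad \delta=\frac\ell L,\quad \bar y=\delta\lfloor y/\delta\rfloor .
$$
For large $G_0$ we have $L\ge cG$ and $\delta\le C/K$.

*Step 1: localization.* Extend the solution slightly beyond $[0,T]$. By uniqueness, its image is an embedded arc or circle. At a point $\boldsymbol z\in\Delta$, some coordinate, say $y=x_1$, has nonzero velocity. We can choose $a,a'>0$ so that the part of the extended curve in the box
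$$
|y-z_1|\le2a',\qquad |x_i-z_i|\le3a\quad(i\ge2)
$$
is a smooth graph $\{\Gamma(y):|y-z_1|\le2a'\}\subset\Delta'$. Shrinking $a'$, we arrange that on this graph $|x_i-z_i|<a$ for $i\ge2$ and the map in Definition 2.1 is onto. By a fixed finite partition of unity, it suffices to treat $g$ supported in $\{|y-z_1|<a',\ |x_i-z_i|<a\ (i\ge2)\}$.

Take $G_0$ so large that $\ell\le\min\{a,a'/5\}$, and define the additive spline
$$
\Theta(\boldsymbol x)=10\sum_{i\ge2}\big(\mathcal Q\mathbf 1_{\{|\cdot-z_i|>2a\}}\big)(x_i)\in[0,10(d-1)].
$$
On the graph, $\Theta=0$. At every point of $\Delta$ off the graph,
$$
g=0,\quad\text{and either}\quad\Theta\ge10\quad\text{or}\quad|y-z_1|>2a'. \tag{2.3}
$$

*Step 2: osculation.* Let $(v_\gamma)$ be the monomial basis of $V$. The matrix $W(y)=[(v_\gamma\circ\Gamma)^{(j)}(y)]_{j<\rho,\,\gamma}$ has full row rank. Define
$$
(c_\gamma(y))_\gamma=W^{\mathsf T}(WW^{\mathsf T})^{-1}\big[(g\circ\Gamma)^{(j)}(y)\big]_{j<\rho}.
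$$
Each $c_\gamma$ is supported in $|y-z_1|\le a'$. Extended by zero, it has bounded $C^s(\mathbb R)$ norm. Taylor's theorem at $\bar y$ gives
$$
g(\Gamma(y))=\sum_\gamma c_\gamma(\bar y)\,v_\gamma(\Gamma(y))+O(\delta^\rho),\qquad|y-z_1|\le2a'. \tag{2.4}
$$
If $\bar y$ falls outside the domain of $\Gamma$, both $g(\Gamma(y))$ and the sum vanish.

*Step 3: reduction to finitely many profiles.* Choose $\eta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\eta(\xi-i)=1$, and put $P_j(\xi)=\xi^j\eta(\xi)$. Expansion at the points $i\ell$ yields
$$
c_\gamma(\bar y)=\sum_{j<s}\sum_{i\in\mathbb Z}\frac{\ell^jc_\gamma^{(j)}(i\ell)}{j!}\,P_j(\bar y/\ell-i)+O(\ell^s).
$$
The coefficients are bounded by a constant. Divide them by that constant and expand each to $2s$ signed digits in base $Q=\lfloor\sqrt L\rfloor$. The truncation error is $O(Q^{-2s})=O(G^{-s})$. Finally, split the sum over $i$ into residue classes modulo $14$.

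By (2.3) and (2.4), up to an error $O(K^{-\rho})$ on $\Delta$, the function $g$ is now a linear combination, with bounded coefficients, of a fixed number of functions
$$
F(\boldsymbol x)=\begin{cases}v(\boldsymbol x)\sum_{i\in\Lambda}w_iP(\bar y/\ell-i)&\text{on the graph},\\0&\text{elsewhere on }\Delta.\end{cases}
$$
Here $v$ is some $v_\gamma$ and $P$ is some $P_j$. The $w_i$ are integers with $|w_i|\le\sqrt L$, and they vanish unless $|i\ell-z_1|\le a'$.

*Step 4: realization of $F$.* Let $H(\xi)=\int_{-\infty}^\xi P$, which is constant on $(-\infty,-1]$ and on $[1,\infty)$. Choose weights $\pi_0,\dots,\pi_{2s+1}$ such that $\sum_\lambda\pi_\lambda\varphi(\lambda)=\varphi'(0)$ for all polynomials $\varphi$ of degree at most $2s+1$. Then, uniformly in $\xi$,
$$
\sum_\lambda\pi_\lambda=0,\qquad\sum_\lambda\pi_\lambda H(\xi+\lambda\theta)=\theta P(\xi)+O(|\theta|^{2s+2}). \tag{2.5}
$$
With $\psi,\omega$ from Lemma 2.2, define
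$$
\widetilde F(\boldsymbol x)=L\,v(\boldsymbol x)\sum_{\lambda=0}^{2s+1}\pi_\lambda H\Big(\frac{\lfloor L\psi(y)+L\Theta(\boldsymbol x)+\lambda\omega(y)\rfloor}L\Big).
$$
For large $G_0$ we have $(2s+1)\sqrt L+1\le L$, so each argument of $H$ is within $1$ of $\psi+\Theta$. We compare $\widetilde F$ with $F$ on $\Delta$.

- Off the graph, (2.3) shows that either all arguments are at least $2$ or $\omega(y)=0$. In both cases $\widetilde F=0=F$.
- On the graph, suppose $|y/\ell-i|\le3$ for some $i\in\Lambda$. Since $w_i$ is an integer, the arguments are exactly $\bar y/\ell-i+\lambda w_i/L$. Applying (2.5) with $\theta=w_i/L$ gives $\widetilde F=F+O(L^{-s})$.
- On the graph, suppose $3<|y/\ell-i|\le5$ for some $i\in\Lambda$. All arguments lie on the same side of $[-1,1]$, so $\widetilde F=0=F$.
- At all other points of the graph, $\omega(y)=0$ and again $\widetilde F=0=F$.

The additive spline inside each floor has modulus at most $10dL\le mG/4$, and $v$ is a product of $k$ additive splines. By Lemma 2.1, $\widetilde F$ agrees on $X$ with a network of width $(2s+2)2^km$.

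The number of functions $F$, counted over all charts, does not depend on $m$, $G$, $g$ or $X$. Let $N_0$ be this number times $(2s+2)2^k$. The total width is then at most $N_0m\le N$, and the total error is $O(K^{-\rho})$. ∎

### 2.3. Lower bound on the approximation error

In this subsection $\boldsymbol x$ is real analytic on $[0,T]$, as is the case when $\boldsymbol f$ is analytic. The next two lemmas also underlie the stability analysis.

**Lemma 2.3.** Let $U$ be a finite-dimensional space of analytic functions on $[0,T]$.

(i) Suppose no nonzero $w\in U$ satisfies $w(t)=\dots=w^{(j_0)}(t)=0$ at a point of a closed interval $I_0$. Then $\|w\|_I\ge c|I|^{j_0}\|w\|_{[0,T]}$ for all $w\in U$ and all intervals $I\subset I_0$.

(ii) There are $Z,C_U\ge1$ such that every nonzero $w\in U$ has at most $Z$ zeros, and $\|w'\|_I\le C_U|I|^{-1}\|w\|_I$ on every interval $I\subset[0,T]$.

(iii) Let $\sigma$ be a real polynomial of degree $\Omega$ with $\sigma(1)=1$. There is an integer $L_0>\Omega$ such that, for $w\in U$, $w_n=w(t_n)$ and $n_1-n_0\ge L_0$,
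$$
\sum_{n=n_0}^{n_1-\Omega}|(\sigma(E)w)_n|^2\ge c\,(n_1-n_0+1)\,\|w\|_{[t_{n_0},t_{n_1}]}^2 .
$$

*Proof.* (i) Normalize $\|w\|_{[0,T]}=1$. By compactness, $\max_{j\le j_0}|w^{(j)}|\ge c$ on $I_0$, and the derivatives up to order $j_0+1$ are bounded. Let $P$ be the Taylor polynomial of degree $j_0$ at the left endpoint of $I$. For $|I|\le1$, scaling and equivalence of norms on polynomials give
$$
\|P\|_I\ge c|I|^{j_0},\qquad\|w-P\|_I+|I|\,\|w'-P'\|_I\le C|I|^{j_0+1}.
$$
If $|I|$ is at most a small constant $l_0$, then $\|w\|_I\ge\frac12\|P\|_I$, which proves (i) for such $I$. Markov's inequality for $P$ then also gives $|I|\,\|w'\|_I\le C\|w\|_I$. For longer intervals, both inequalities follow by passing to subintervals of length $l_0$.

(ii) The open sets $\{(w,t):\max_{j\le j_0}|w^{(j)}(t)|>0\}$ increase with $j_0$. By analyticity, they cover the product of the unit sphere of $U$ with $[0,T]$. By compactness, the hypothesis of (i) holds on $[0,T]$ for some $j_0$, and the derivative bound follows from the preceding argument. Moreover, on any interval of a fixed small length, one of $w,\dots,w^{(j_0)}$ has no zero. Rolle's theorem allows $w$ at most $j_0$ zeros there.

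(iii) Let $I=[t_{n_0},t_{n_1}]$ and normalize $\|w\|_I=1$. By (ii), $|w|\ge\frac12$ on a subinterval of length $|I|/(2C_U)$. This subinterval contains at least $(n_1-n_0)/(2C_U)-1-\Omega$ points $t_n$ with $n\le n_1-\Omega$. Since $\sigma(1)=1$, part (ii) also gives
$$
|(\sigma(E)w)_n-w_n|\le\frac{C}{n_1-n_0}.
$$
For large $L_0$, a fixed fraction of the terms in the sum are therefore at least $1/16$. ∎

**Lemma 2.4.** Every $u\in\mathcal{NN}(k,G,N)$ has a finite set of *breakpoints* $\Sigma\subset[0,T]$ with two properties. On each of the closed intervals into which $\Sigma$ divides $[0,T]$, the function $u\circ\boldsymbol x$ agrees with an element of $V_\Delta$. For every interval $I\subset[0,T]$,
$$
\#(\Sigma\cap I)\le CNG\,(1+G|I|). \tag{2.6}
$$

*Proof.* Take $Z$ from Lemma 2.3 for $U=V_\Delta$. Let $\Sigma_0$ be the set of times at which a nonconstant coordinate $x_i(t)$ equals a knot. The set $x_i(I)$ contains at most $1+CG|I|$ knots, and each is attained at most $Z$ times. Hence $\#(\Sigma_0\cap I)\le C(1+G|I|)$.

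On each interval cut out by $\Sigma_0$, each of the $N$ functions $\psi_j\circ\boldsymbol x$ agrees with an element of $V_\Delta$. Unless it is constant there, it attains each of the $G+2k+1$ outer knots at most $Z$ times. Adding these times to $\Sigma_0$ gives a set $\Sigma$ that satisfies (2.6).

Between breakpoints, each $\phi_j\circ\psi_j$ is a polynomial of degree at most $k$ in a sum of univariate polynomials of degree at most $k$. Such a function lies in $V$. ∎

Given $u$, we cut the grid indices between $n$ and $n+1$ whenever $[t_n,t_{n+1})$ contains a breakpoint. This produces at most $CK$ *blocks* of consecutive indices. On the time interval spanned by a block, $u\circ\boldsymbol x$ agrees with a single element of $V_\Delta$.

**Theorem 2.2 (Lower bound along a trajectory).** Suppose $\boldsymbol x$ is analytic and $f\circ\boldsymbol x\notin V_\Delta$. There is $c>0$ such that, if $Kh\le c$, every $u\in\mathcal{NN}(k,G,N)$ satisfies
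$$
h\sum_{T/4\le t_n\le T/2}|u(\boldsymbol x_n)-f(\boldsymbol x_n)|^2\ge cK^{-2\bar\rho}.
$$

*Proof.* The space $U=V_\Delta+\mathbb R\,(f\circ\boldsymbol x)$ has dimension $\bar\rho+1$. By analyticity its Wronskian is not identically zero, so it has no zero on some closed interval $I_0\subset[T/4,T/2]$. Lemma 2.3(i) applies there with $j_0=\bar\rho$. Since $f\circ\boldsymbol x$ has positive distance from $V_\Delta$,
$$
\|w-f\circ\boldsymbol x\|_I\ge c|I|^{\bar\rho}\qquad(w\in V_\Delta,\ I\subset I_0).
$$

The interval $I_0$ contains at least $c'/h$ grid points, divided into at most $C'K$ blocks. Blocks with fewer than $c'/(2C'Kh)$ points contain at most half of them. When $Kh$ is small, each remaining block has more than $L_0$ points and spans a time at least $c/K$. By Lemma 2.3(iii) with $\sigma=1$, the mean squared error on such a block is at least $cK^{-2\bar\rho}$. Summing over these blocks proves the theorem. ∎

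## 3. Dynamical systems and discovery of dynamics

### 3.1. LMMs: notation and concepts

An $M$-step LMM has the form
$$
\sum_{m=0}^M\alpha_m\boldsymbol x_{n-m}=h\sum_{m=0}^M\beta_m\boldsymbol f(\boldsymbol x_{n-m}).
$$
We assume $\sum_m\beta_m\neq0$, which holds for all consistent zero-stable schemes, and normalize this sum to $1$. The scheme has exact order $p\ge1$. Thus, with an error constant $b\ne0$,
$$
\frac1h\sum_m\alpha_mx(t_{n-m})-\sum_m\beta_m\dot x(t_{n-m})=b\,h^px^{(p+1)}(t_n)+O(h^{p+1}). \tag{3.1}
$$

### 3.2. Discovery of dynamics

In the inverse problem, the unknowns are values $f_n\approx f(\boldsymbol x_n)$ subject to
$$
\sum_{m=0}^M\beta_mf_{n-m}=\frac1h\sum_{m=0}^M\alpha_mx(t_{n-m}),\qquad M\le n\le N_1. \tag{3.2}
$$
Let $r$ and $q$ be the first and last indices of unknowns that occur with a nonzero coefficient. Put
$$
\tau=q-r+1,\qquad\Omega=\tau-(N_1-M+1),\qquad\sigma(z)=\sum_{j=0}^\Omega\beta_{M-r-j}z^j.
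$$
The polynomial $\sigma$ is independent of $h$. It has degree $\Omega$, with $\sigma(0)\ne0$ and $\sigma(1)=1$. The left sides of (3.2) are $(\sigma(E)f)_n$ for $r\le n\le q-\Omega$.

As in [3, 4], the system is closed by the one-sided difference formula of order $p$:
$$
f_n=\frac1h\sum_{m=0}^p\mu_mx(t_{n+m}),\qquad r\le n<r+\Omega. \tag{3.3}
$$
We write (3.2)–(3.3) as $\boldsymbol A_h\vec f=\vec d_h$. The matrix $\boldsymbol A_h$ is invertible, and $c\le\|\boldsymbol A_h\|_2\le C$. The *root condition* means that all roots of $\sigma$ have modulus less than $1$.

**Lemma 3.1 ([3, Theorem 5.4]).** Under the root condition, $\kappa_2(\boldsymbol A_h)=\|\boldsymbol A_h\|_2\|\boldsymbol A_h^{-1}\|_2$ is bounded uniformly in $h$.

For a general scheme, let $\nu$ be the largest multiplicity of a root of $\sigma$ on the unit circle, with $\nu=0$ if there is none.

**Lemma 3.2.** There is a sequence $\Phi$ on $\mathbb Z$ with $(\sigma(E)\Phi)_n=\mathbf 1_{n=0}$ and
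$$
\sum_{|n|\le l}|\Phi_n|\le Cl^\nu\qquad(l\ge1).
$$
If $\sigma$ has no root with $|z|>1$, we may take $\Phi_n=0$ for $n<\Omega$.

*Proof.* The case $\Omega=0$ is trivial. Otherwise, write $1/\sigma(\zeta)=\sum_{z,j}c_{z,j}(\zeta-z)^{-j}$ and set
$$
\Phi^{z,j}_n=\binom{n-1}{j-1}z^{n-j}\times\begin{cases}\mathbf 1_{n\ge1},&|z|\le1,\\-\mathbf 1_{n\le0},&|z|>1.\end{cases}
$$
Then $(E-z)^j\Phi^{z,j}=\mathbf 1_{n=0}$, so $\Phi=\sum c_{z,j}\Phi^{z,j}$ solves the equation. Terms with $|z|\ne1$ are summable, and terms with $|z|=1$ are $O((1+|n|)^{\nu-1})$.

If no root has $|z|>1$, then $\Phi_n=0$ for $n\le0$. The equations with $n<0$ then force $\Phi_1=\dots=\Phi_{\Omega-1}=0$. ∎

## 4. Convergence Analysis

### 4.1. Network-based discovery method

For a function $u$, write $\vec u=(u(\boldsymbol x_n))_{n=r}^q$. We use the augmented loss of [3, 4] and the grid seminorms
$$
J_{a,h}(u)=\frac1\tau\|\boldsymbol A_h\vec u-\vec d_h\|_2^2,\qquad|u|_{2,h;\mathcal I}=\Big(\frac1\tau\sum_{n\in\mathcal I}|u(\boldsymbol x_n)|^2\Big)^{1/2}.
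$$
We omit $\mathcal I$ when it equals $\{r,\dots,q\}$. Since the infimum of the loss need not be attained, $f_{\mathcal{NN}}$ denotes any element of $\mathcal{NN}(k,G,N)$ with
$$
J_{a,h}(f_{\mathcal{NN}})\le\inf_{u\in\mathcal{NN}(k,G,N)}J_{a,h}(u)+\varepsilon^2 .
$$
Global minimizers correspond to $\varepsilon=0$.

### 4.2. Error estimates

We compare $f_{\mathcal{NN}}$ with the modified field
$$
g_h=f+b\,h^p(\boldsymbol f\cdot\nabla)^pf,\qquad g_h(\boldsymbol x(t))=\dot x(t)+b\,h^px^{(p+1)}(t).
$$
Put $e_n=f_{\mathcal{NN}}(\boldsymbol x_n)-g_h(\boldsymbol x_n)$ and
$$
\mathcal E=h^{p+1/2}+K^{-\rho}+\varepsilon .
$$

**Lemma 4.1.** Under (2.2), $\|\boldsymbol A_h\vec e\,\|_2\le C\tau^{1/2}\mathcal E$.

*Proof.* By (3.1) and $\sum\beta_m=1$, the residual of $g_h$ is $O(h^{p+1})$ in each equation of (3.2). It is $O(h^p)$ in the $\Omega$ equations of (3.3). Thus $J_{a,h}(g_h)^{1/2}\le Ch^{p+1/2}$.

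The functions $g_h$ are bounded in $C^S(\Delta')$. Theorem 2.1 and $\|\boldsymbol A_h\|_2\le C$ therefore give a network $u$ with $J_{a,h}(u)^{1/2}\le C(h^{p+1/2}+K^{-\rho})$. Consequently,
$$
\tau^{-1/2}\|\boldsymbol A_h\vec e\,\|_2\le J_{a,h}(f_{\mathcal{NN}})^{1/2}+J_{a,h}(g_h)^{1/2}\le C\mathcal E.\qquad∎
$$

**Theorem 4.1.** Under (2.2), every LMM satisfies
$$
|f_{\mathcal{NN}}-f|_{2,h}\le Ch^p+C\kappa_2(\boldsymbol A_h)\big(h^{p+1/2}+(NG^2)^{-\rho}+\varepsilon\big).
$$
In particular, under the root condition,
$$
|f_{\mathcal{NN}}-f|_{2,h}\le C\big(h^p+(NG^2)^{-\rho}+\varepsilon\big).
$$

*Proof.* We have $|g_h-f|\le Ch^p$ on $\Delta$. By Lemma 4.1,
$$
|f_{\mathcal{NN}}-g_h|_{2,h}\le C\|\boldsymbol A_h^{-1}\|_2\,\mathcal E\le C\kappa_2(\boldsymbol A_h)\,\mathcal E. \tag{4.1}
$$
The second statement follows from Lemma 3.1. ∎

The condition number measures stability over all grid vectors. The error of a network is special, because it has few pieces and each piece lies in a fixed finite-dimensional space. This allows us to dispense with $\kappa_2(\boldsymbol A_h)$.

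**Theorem 4.2 (Convergence without the root condition).** Let $\boldsymbol x$ be analytic and let the LMM be arbitrary. There are $c_0,C_1>0$ such that the following holds under (2.2) and $NG^2h\le c_0$.

(a) There is a set $\mathcal I_0\subset\{r,\dots,q\}$, omitting at most $CNG^2$ indices, such that
$$
|f_{\mathcal{NN}}-f|_{2,h;\mathcal I_0}\le C\big(h^p+(NG^2)^{-\rho}+\varepsilon\big).
$$

(b) Let $\mathcal I=\{r,\dots,q\}$ if $\sigma$ has no root with $|z|>1$, and let $\mathcal I=\{n:r\le n\le q-C_1NG\}$ otherwise. Then
$$
|f_{\mathcal{NN}}-f|_{2,h;\mathcal I}\le Ch^p+C(NG)^\nu\big(h^{p+1/2}+(NG^2)^{-\rho}+\varepsilon\big).
$$
The omitted terminal layer spans a time at most $C_1NGh\le C_1c_0/G$.

*Proof.* *Step 1: long blocks.* Apply Lemma 2.3(iii) to
$$
U=V_\Delta+\operatorname{span}\{\dot x,x^{(p+1)}\}.
$$
This space does not depend on $h$, $G$ or $N$. Divide $\{r,\dots,q\}$ into the blocks of $f_{\mathcal{NN}}$. Call a block *long* if it has more than $L_0$ indices, and let $\mathcal I_0$ be the union of the long blocks. It omits at most $CK$ indices.

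On each block, $e_n$ samples one element of $U$. Distinct long blocks involve distinct rows of $\boldsymbol A_h$ in Lemma 2.3(iii). Let $\mathcal G=\mathcal I_0\cup\{r,\dots,r+\Omega-1\}$. Including the auxiliary rows, we obtain
$$
\sum_{n\in\mathcal G}e_n^2\le C\|\boldsymbol A_h\vec e\,\|_2^2. \tag{4.2}
$$
Together with Lemma 4.1, this proves (a).

*Step 2: gaps are short.* A *gap* is a maximal set $\mathcal P$ of consecutive indices in $\{r,\dots,q\}\setminus\mathcal G$. A gap with $l$ indices meets at least $l/L_0$ blocks and spans a time less than $lh$. By (2.6),
$$
l/L_0-1\le CNG(1+Glh)=CNG+CKh\,l .
$$
Choose $c_0$ with $Cc_0\le1/(2L_0)$. The last term can then be absorbed, and $l\le C_1NG$.

*Step 3: crossing the gaps.* Each gap is preceded by $\Omega$ indices of $\mathcal G$. Unless it contains $q$, it is followed by a long block, which has more than $\Omega$ indices. Let $v^{\mathcal P}=e\mathbf 1_{\mathcal P}$, extended by zero to $\mathbb Z$.

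Suppose $n\le q-\Omega$ and the stencil $\{n,\dots,n+\Omega\}$ meets $\mathcal P$. Then $n\ge r$, the stencil lies in $\mathcal P\cup\mathcal G$, and
$$
(\sigma(E)v^{\mathcal P})_n=(\sigma(E)e)_n-\big(\sigma(E)(e\mathbf 1_{\mathcal G})\big)_n .
$$
Each stencil meets at most one gap. Hence (4.2) gives
$$
\sum_{\mathcal P}\ \sum_{n\le q-\Omega}|(\sigma(E)v^{\mathcal P})_n|^2\le C\|\boldsymbol A_h\vec e\,\|_2^2. \tag{4.3}
$$

Since $v^{\mathcal P}$ has finite support, Lemma 3.2 yields
$$
e_n=\sum_j\Phi_{n-j}\,(\sigma(E)v^{\mathcal P})_j\qquad(n\in\mathcal P).
$$
Only terms with $|n-j|\le C_1NG+\Omega$ occur. If $q\notin\mathcal P$, the terms with $j>q-\Omega$ vanish, because $\max\mathcal P\le q-\Omega$. They also vanish if $\sigma$ has no root with $|z|>1$, because then $\Phi_{n-j}=0$. In either case, Young's inequality gives
$$
\sum_{n\in\mathcal P}e_n^2\le C(NG)^{2\nu}\sum_{j\le q-\Omega}|(\sigma(E)v^{\mathcal P})_j|^2 .
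$$

By Step 2, these two cases cover every gap that meets $\mathcal I$. Summing over the gaps and using (4.2), (4.3) and Lemma 4.1, we find
$$
|f_{\mathcal{NN}}-g_h|_{2,h;\mathcal I}\le C(NG)^\nu\mathcal E. \tag{4.4}
$$
Since $|g_h-f|\le Ch^p$, part (b) follows. ∎

**Corollary 4.1 (Exact order).** Let the trajectory be analytic and nondegenerate, with $f\circ\boldsymbol x\notin V_\Delta$ and $x^{(p+1)}\not\equiv0$. Assume (2.2), let $\varepsilon\le K^{-\rho}$, and let $h$ be sufficiently small.

(a) If the root condition holds and $p<\rho$, then
$$
c\big(h^p+(NG^2)^{-\rho}\big)\le|f_{\mathcal{NN}}-f|_{2,h}\le C\big(h^p+(NG^2)^{-\rho}\big).
$$

(b) If $\nu=0$ and $NG^2h$ is below a sufficiently small constant, the same two bounds hold for $|f_{\mathcal{NN}}-f|_{2,h;\mathcal I}$, with $\mathcal I$ as in Theorem 4.2(b).

*Proof.* Only the lower bounds remain. Let $D$ be the error in question. In both cases its index set contains all $n$ with $T/4\le t_n\le T/2$. By analyticity, $x^{(p+1)}$ does not vanish identically there, so the seminorm of $g_h-f$ is at least $ch^p$. From (4.1) or (4.4), for small $h$,
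$$
D\ge ch^p-CK^{-\rho}.
$$
If $Kh$ is small, Theorem 2.2 gives $D\ge cK^{-\rho}$. A suitable convex combination of the two inequalities proves the claim.

Otherwise we are in case (a) with $Kh\ge c$. Then $K^{-\rho}\le Ch^\rho=o(h^p)$, and the first inequality suffices. ∎

The restriction on $NG^2h$ in Theorem 4.2 cannot be relaxed by more than a constant factor.

**Theorem 4.3 (Divergence above the threshold).** Suppose $\sigma$ has a root $z$ with $|z|>1$ and $\sum_m\alpha_mz^{-m}\ne0$. The latter condition is automatic for zero-stable schemes. Consider
$$
\dot x_1=1,\qquad\dot x_2=x_2,\qquad\boldsymbol x(0)=(0,1), \tag{4.5}
$$
with $f(\boldsymbol x)=x_2$ and $R>e^T$. There is $C_2$ such that, if
$$
N\ge14(\Omega+1)2^k,\qquad G\ge56,\qquad NG^2h\ge C_2,
$$
then $J_{a,h}$ attains the value $0$ on $\mathcal{NN}(k,G,N)$. Moreover, for each interval $I\subset[0,T]$ of positive length there is $c_I>0$ such that, for small $h$, every global minimizer satisfies
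$$
\max_{r\le n\le q,\ t_n\in I}|f_{\mathcal{NN}}(\boldsymbol x_n)-f(\boldsymbol x_n)|\ge e^{c_I/h}.
$$

*Proof.* *Step 1: the algebraic solution diverges.* Put
$$
\lambda_h=\frac{\sum_m\alpha_me^{-mh}}{h\sum_m\beta_me^{-mh}},\qquad\widetilde\lambda_h=\frac1h\sum_m\mu_me^{mh}.
$$
Let $y$ solve $\sigma(E)y=0$ on $\mathbb Z$, with $y_n=e^{nh}$ for $r\le n<r+\Omega$. The solution of (3.2)–(3.3) is
$$
F_n=\lambda_he^{nh}+(\widetilde\lambda_h-\lambda_h)\,y_n .
$$

Both $\lambda_h$ and $\widetilde\lambda_h$ are analytic at $h=0$, with value $1$. If they were identical, then
$$
\sum_m\alpha_m\zeta^{-m}=\Big(\sum_m\mu_m\zeta^m\Big)\Big(\sum_m\beta_m\zeta^{-m}\Big)
$$
would hold for all $\zeta\neq0$. This fails at $\zeta=z$. Hence $|\widetilde\lambda_h-\lambda_h|\ge ch^{p'}$ for some integer $p'$ and all small $h$.

Let $\sigma_z(\zeta)=\sigma(\zeta)/(\zeta-z)$. The sequence $\sigma_z(E)y$ is annihilated by $E-z$, so
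$$
(\sigma_z(E)y)_n=z^{n-r}e^{rh}\sigma_z(e^h).
$$
As $\sigma_z(1)\ne0$, we get $\max_{0\le j<\Omega}|y_{n+j}|\ge c|z|^n$. Thus $F_n-f(\boldsymbol x_n)$ has the asserted exponential size on $I$.

*Step 2: a small network represents $F$ exactly.* The sequence $F$ is annihilated by $(E-e^h)\sigma(E)$. The real solutions of this recurrence form a shift-invariant space with a basis $\chi_0,\dots,\chi_\Omega$. Set $L=\lceil2R(k+1)/(Gh)\rceil$ and $\ell=Lh$. There are real numbers $w_{j,i}$ with
$$
F_{iL+l}=\sum_{j=0}^\Omega w_{j,i}\,\chi_j(l)\qquad(i\in\mathbb Z,\ 0\le l<L).
$$
Redefine $\chi_j$ to be zero outside $\{0,\dots,L-1\}$. For each $j$ and each residue class $\Lambda$ modulo $14$, apply Lemma 2.2 to $(w_{j,i})_{i\in\Lambda}$ and consider
$$
\chi_j(\lfloor L\psi(x_1)\rfloor)\,\omega(x_1).
$$
Evaluate this at $\boldsymbol x_n$, where $x_1=nh$. If $|n/L-i|\le5$ for some $i\in\Lambda$, then $L\psi=n-iL$ and the value is $w_{j,i}\chi_j(n-iL)$. Otherwise $\omega=0$. The sum of these $14(\Omega+1)$ functions therefore equals $F_n$ at every $\boldsymbol x_n$.

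Let $m=\lfloor N/(14(\Omega+1)2^k)\rfloor$. For large $C_2$,
$$
|L\psi|\le7+\frac{14R(k+1)}{Gh}\le\frac{mG}4 .
$$
Lemma 2.1 now gives a network of width at most $N$ with zero loss. Since $\boldsymbol A_h$ is invertible, every global minimizer takes the values $F_n$ for $r\le n\le q$. Step 1 completes the proof. ∎

## 5. Examples

### 5.1. A system with maximal contact order

Let $\lambda_1=1,\lambda_2,\dots,\lambda_d$ be linearly independent over $\mathbb Q$, with $d\ge2$. Consider
$$
\dot x_i=\lambda_ix_i/x_1,\qquad x_i(0)=1,
$$
whose solution is $x_i(t)=(1+t)^{\lambda_i}$. The monomials of $V$ restrict to distinct powers of $1+t$. Their Wronskian is a nonzero Vandermonde determinant times a power of $1+t$. Hence $\rho=\bar\rho=\dim V$.

For the second component, $f\circ\boldsymbol x=\lambda_2(1+t)^{\lambda_2-1}\notin V_\Delta$, and no derivative of $x_2$ vanishes. With $d=2$ and $k=3$, formula (2.1) gives $\rho=46$. For the backward differentiation formulas of order $p\le6$ we have $\sigma=1$, and Corollary 4.1 yields
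$$
|f_{\mathcal{NN}}-f|_{2,h}\asymp h^p+N^{-46}G^{-92}.
$$

At the other end of (2.1), the scalar equation $\dot x=e^{-x}$ satisfies the hypotheses of Corollary 4.1 with $\rho=k^2+1$. The general exponent $k^2+1$ therefore cannot be increased.

### 5.2. Adams–Moulton schemes

Let the trajectory be analytic, assume (2.2), and let $\varepsilon\le K^{-\rho}$.

The one-step Adams–Moulton scheme is the main method in the experiments of [4]. It has $\sigma(z)=(z+1)/2$, which violates the root condition. Here $\kappa_2(\boldsymbol A_h)\asymp h^{-1}$, so (1.1) gives only $O(h+e_{\mathcal{NN}}/h)$. If $NG^2h\le c_0$, then $NGh^{1/2}\le(c_0N)^{1/2}$, and Theorem 4.2(b) with $\nu=1$ gives
$$
|f_{\mathcal{NN}}-f|_{2,h}\le C\big(\sqrt N\,h^2+N^{1-\rho}G^{1-2\rho}\big).
$$
At fixed width, this is the full second order in $h$ on the whole grid.

The two-step scheme has $p=3$ and $\sigma(z)=(5z^2+8z-1)/12$, with roots $(-4\pm\sqrt{21})/5$. Its condition number grows exponentially in $1/h$. Since $\nu=0$, Theorem 4.2(b) nevertheless bounds the error by $C(h^3+(NG^2)^{-\rho})$ on $[0,T-C/G]$ whenever $NG^2h\le c_0$. For the system (4.5) with $NG^2h\ge C_2$, Theorem 4.3 shows that the error is exponentially large on every time interval.
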